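# A Short Proof That Optimistic Agents Are Asymptotically Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we give an elementary proof of the central guarantee of Sunehag and Hutter (2015). It states that an optimistic agent, given a finite class of stochastic environments containing the true one, is asymptotically optimal with high probability. The original argument combines martingale convergence, a generalized Blackwell-Dubins theorem and an induction over spliced environments. We replace all three by two one-step inequalities about a single number, the fraction by which a perception contradicts the hypothesis in use. The agent, the assumptions and the success probability are unchanged, and we also obtain an explicit bound on the sum of squared errors. The guarantees for dominant and for deterministic classes follow in a few lines each.

**Keywords:** general reinforcement learning, optimism, asymptotic optimality, likelihood ratios, error bounds

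## 1. Introduction

In general reinforcement learning, an agent interacts with an unknown environment whose responses may depend on everything that has happened before. There are no resets, and no situation need ever recur. An optimistic agent keeps a class of plausible environments and acts as if the most promising one were true. Sunehag and Hutter (2012, 2015) showed that, for a finite class, this suffices for the agent's value to approach the optimal value.

**Guarantees.** Sunehag and Hutter (2015) prove this in three settings. We take as the main result their Theorem 37, where the environments are arbitrary and stochastic and are excluded by a likelihood-ratio test. We also prove the versions for environments that dominate the truth (their Theorems 19 and 21) and for deterministic environments (their Theorem 27). Their rationality axioms and their results on growing classes are not treated here.

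**The earlier proof.** The original proof of Theorem 37 starts from martingale convergence and from the extension by Hutter (2009) of the merging theorem of Blackwell and Dubins (1962). These show that each environment is either excluded or merges with the truth in total variation. Merging is then converted into closeness of value functions. Finally, because the agent keeps changing its hypothesis, the hypotheses are spliced into a new environment, which is shown to be optimistic by induction over a sequence of approximations. There is a further subtlety in this route. Merging is a statement about the realized history, while a value also depends on unrealized continuations, along which more exclusions can occur.

**Our approach.** We never compare distributions over infinite futures, and we never wait for the exclusions to end. We track how much the agent overestimates its own value. By the Bellman equation, this is at most the discounted overestimate at the next step, plus a charge for the likelihood that the current hypothesis loses. Exclusion is the special case of losing all of it. A telescoping sum shows that the squared losses have a finite expected total, so the squared overestimates do too. Changes of hypothesis need no separate treatment, since choosing again can only raise the value promised.

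**Related work.** Both inequalities have well-known relatives. Lemma 4 is a one-step form of the simulation lemma (Kearns and Singh, 2002), argued through the overlap of two distributions as in Lobel and Parr (2024). Lemma 5 adapts the telescoping argument of Solomonoff (1978). Its closest predecessor is in Lattimore et al. (2013b), who bound cumulative squared Hellinger distance in sequence prediction until a likelihood ratio falls below a threshold.

Likelihood bounds are also a standard tool for optimistic agents in episodic problems (Agarwal and Zhang, 2022; Liu et al., 2023). Without resets, Lattimore et al. (2013a) obtain error bounds for MERL, an agent with explicit exploration phases. Kim and Lee (2026) combine a one-step recursion with the Blackwell-Dubins theorem to analyze a model-free agent. These results concern other agents, and we know of no proof of the present theorem besides that of Sunehag and Hutter. Our contribution is to measure prediction error and exclusion by one quantity, which makes the two inequalities fit together directly.

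**Outline.** After fixing notation below, we proceed as follows:

- The complete proof of the main theorem: Section 2.
- Dominant a priori environments: Section 3.
- Deterministic environments, with error bounds: Section 4.
- Near-optimal sample complexity for the same agent, which is not needed for the other results: Appendix A.

**Notation and background.** Actions $a$ and perceptions $e=(o,r)$ come from finite sets, and rewards satisfy $r\in[0,1]$. A history is a string $h_t=a_0e_1\dots a_{t-1}e_t$. An environment $\nu$ gives a probability distribution $\nu(e|h,a)$ for each history and action, and we write $\nu(h_t):=\prod_{i=1}^t\nu(e_i|h_{i-1},a_{i-1})$. A policy $\pi$ maps histories to actions.

Fix a discount factor $\gamma\in[0,1)$ and let $H:=1/(1-\gamma)$. The value $V^\pi_\nu(h)\in[0,H]$ is the expected discounted reward sum from following $\pi$ in $\nu$ after $h$. It satisfies the Bellman equation

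$$V^\pi_\nu(h)=\sum_e\nu(e|h,a)\,\big[r+\gamma V^\pi_\nu(hae)\big],\qquad a=\pi(h). \tag{1}$$

Let $V^*_\nu(h):=\max_\pi V^\pi_\nu(h)$. The true environment is $\mu$ and the agent's policy is $\pi^\circ$. Probabilities and expectations refer to $\pi^\circ$ acting in $\mu$, and $\mathbb E_t$ is the expectation given $h_t$. We write $x^+:=\max\{x,0\}$.

**Definition 1 (Optimistic agent)** *Let $\mathcal M=\mathcal M_0\supseteq\mathcal M_1\supseteq\cdots$ be classes of environments, where $N:=|\mathcal M|$ is finite and $\mathcal M_t$ is determined by $h_t$. The policy $\pi^\circ$ is optimistic for these classes if, whenever $\mathcal M_t\neq\emptyset$, it takes the action $a_t=\pi_t(h_t)$ for a pair*

$$(\pi_t,\nu_t)\in\arg\max_{\pi,\ \nu\in\mathcal M_t}V^\pi_\nu(h_t).$$

*The choice among ties, and the action when $\mathcal M_t=\emptyset$, may be any function of $h_t$.*

## 2. Finite Classes of Stochastic Environments

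In this section, we prove the main theorem. The agent is Algorithm 3 of Sunehag and Hutter (2015), indexed so that $\mathcal M_t$ is the class that remains after $h_t$.

> **Algorithm 1: Optimistic agent with likelihood-ratio exclusion**
>
> **Require:** finite class $\mathcal M_0=\mathcal M$, threshold $z\in(0,1)$
>
> **for** $t=0,1,2,\dots$
> 1. Choose $a_t$ as in Definition 1 and perceive $e_{t+1}$.
> 2. Let $\mathcal M_{t+1}:=\{\nu\in\mathcal M_t:\ \nu(h_{t+1})>z\max_{\tilde\nu\in\mathcal M}\tilde\nu(h_{t+1})\}$.

**Theorem 2 (Asymptotic optimality; Sunehag and Hutter, 2015, Theorem 37)** *Let $\pi^\circ$ be Algorithm 1 and let $\mu\in\mathcal M$. With probability at least $1-z(N-1)$, every $\varepsilon>0$ admits a $T<\infty$ such that*

$$V^{\pi^\circ}_\mu(h_t)>V^*_\mu(h_t)-\varepsilon\qquad\forall t\ge T.$$

The lemmas below hold for any optimistic agent whose classes satisfy, for some $z\in(0,1]$,

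$$\nu(h_t)\ge z\,\mu(h_t)\qquad\forall t\ \ \forall\nu\in\mathcal M_t. \tag{2}$$

Algorithm 1 has this property because $\mu\in\mathcal M$.

**Definition 3 (Overestimate, Fractional contradiction)** *The promised value, the actual value and the overestimate are*

$$U_t:=\max_{\nu\in\mathcal M_t}V^*_\nu(h_t),\qquad V_t:=V^{\pi^\circ}_\mu(h_t),\qquad\Delta_t:=(U_t-V_t)^+.$$

*Let $L^\nu_t:=\nu(h_t)/\mu(h_t)$ if $\nu\in\mathcal M_t$, and $L^\nu_t:=0$ otherwise. The fractional contradiction of the hypothesis in use is*

$$Y_{t+1}:=\big(1-L^{\nu_t}_{t+1}/L^{\nu_t}_t\big)^+\in[0,1].$$

*If $\mathcal M_t=\emptyset$, we set $U_t:=0$ and $Y_{t+1}:=0$.*

In particular, $Y_{t+1}=1$ when $e_{t+1}$ excludes $\nu_t$. The first lemma says that the agent can overestimate only to the extent that contradictions lie ahead.

**Lemma 4 (Overestimates require contradictions)** $\ \Delta_t\le\mathbb E_t\big[HY_{t+1}+\gamma\Delta_{t+1}\big]$.

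**Proof** Fix $h_t$. If $\mathcal M_t=\emptyset$, then $\Delta_t=0$. Otherwise write $\mu(e):=\mu(e|h_t,a_t)$ and $\nu(e):=\nu_t(e|h_t,a_t)$, and view quantities at time $t+1$ as functions of the next perception $e$. Let

$$m(e):=\begin{cases}\min\{\mu(e),\nu(e)\}&\text{if }\nu_t\in\mathcal M_{t+1},\\0&\text{otherwise.}\end{cases}$$

Whenever $\mu(e)>0$ we have $m(e)=\mu(e)(1-Y_{t+1})$. Hence $\nu-m$ is nonnegative with total mass $\mathbb E_tY_{t+1}$. By (1),

$$\begin{aligned}
U_t&=\sum_e\nu(e)\big[r+\gamma V^{\pi_t}_{\nu_t}(h_{t+1})\big]\ \le\ H\,\mathbb E_tY_{t+1}+\sum_em(e)\big[r+\gamma U_{t+1}\big],\\
V_t&=\sum_e\mu(e)\big[r+\gamma V_{t+1}\big]\ \ge\ \sum_em(e)\big[r+\gamma V_{t+1}\big].
\end{aligned}$$

The first inequality holds because each bracket is at most $H$, and because $m(e)>0$ implies $\nu_t\in\mathcal M_{t+1}$. Subtracting and using $m\le\mu$ gives $U_t-V_t\le H\,\mathbb E_tY_{t+1}+\gamma\,\mathbb E_t\Delta_{t+1}$. The right-hand side is nonnegative, so it also bounds $\Delta_t$. ■

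A deterministic hypothesis can be contradicted only once. The next lemma is the stochastic counterpart of this fact.

**Lemma 5 (Few contradictions)** $\ \mathbb E\sum_{t\ge1}Y_t^2\le8N\ln(1+1/z)$.

**Proof** Let $\Phi_t:=\sum_{\nu\in\mathcal M}\ln(1+L^\nu_t/z)\ge0$. Terms with $\nu\notin\mathcal M_t$ are zero and stay zero. For $\nu\in\mathcal M_t$, put $X:=L^\nu_{t+1}/L^\nu_t$ and $w:=L^\nu_t/(z+L^\nu_t)$. Then $\frac12\le w<1$ by (2), and $\mathbb E_tX\le\sum_e\nu(e|h_t,a_t)=1$.

We have $\ln(1+y)\le y$ for $y\ge0$ and $\ln(1+y)\le y-y^2/2$ for $-1<y\le0$. The term of $\nu$ therefore changes by

$$\ln\big(1+w(X-1)\big)\ \le\ w(X-1)-\tfrac18\big((1-X)^+\big)^2.$$

Take $\mathbb E_t$, sum over $\nu\in\mathcal M_t$, and keep the square only for $\nu=\nu_t$. This gives $\frac18\mathbb E_tY_{t+1}^2\le\Phi_t-\mathbb E_t\Phi_{t+1}$. After taking expectations, the sum over $t$ telescopes to at most $\Phi_0=N\ln(1+1/z)$. ■

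**Lemma 6 (Overestimates vanish)** $\ \mathbb E\sum_{t\ge0}\Delta_t^2\le8H^4N\ln(1+1/z)$. *In particular, $\Delta_t\to0$ almost surely.*

**Proof** Lemma 4 can be written as $\Delta_t\le\mathbb E_t[(1-\gamma)H^2Y_{t+1}+\gamma\Delta_{t+1}]$. The right-hand side is an average, so convexity of the square gives

$$\mathbb E\Delta_t^2\le H^3\,\mathbb EY_{t+1}^2+\gamma\,\mathbb E\Delta_{t+1}^2.$$

Since all overestimates are at most $H$, iterating gives $\mathbb E\Delta_t^2\le H^3\sum_{k\ge0}\gamma^k\,\mathbb EY_{t+k+1}^2$. Sum over $t$ and apply Lemma 5. A nonnegative series with finite expectation converges almost surely, so its terms tend to zero. ■

**Proof (Theorem 2)** If $\mu\in\mathcal M_t$, then $V^*_\mu(h_t)\le U_t$ and so $V^*_\mu(h_t)-V_t\le\Delta_t$. By Lemma 6, the conclusion holds almost surely on the event that $\mu$ is never excluded.

It remains to bound the probability of exclusion, which we do as in the original proof by the inequality of Ville (1939). Excluding $\mu$ requires $\mu(h_t)\le z\nu(h_t)$ for some $t$ and some $\nu\ne\mu$. Fix $\nu$, and let $B$ be the set of histories, with actions chosen by $\pi^\circ$, at which this happens for the first time. No element of $B$ extends another, so

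$$\sum_{h\in B}\mu(h)\le z\sum_{h\in B}\nu(h)\le z.$$

A union bound over the $N-1$ choices of $\nu$ completes the proof. ■

**Remark 7 (Comparing only with remaining environments)** *Sunehag and Hutter also describe the test with the maximum taken over the remaining class. To cover this version, replace $\mathcal M_t$ in the analysis by $\emptyset$ from the time $\mu$ is excluded. The agent is optimistic for the resulting classes and (2) holds, so the proof is unchanged.*

## 3. Finite Classes of Dominant Environments

In this section, no environment is ever excluded and the truth need not belong to the class. Condition (2) is now the domination assumption. The case $N=1$ below is the result for AIXI (Sunehag and Hutter, 2015, Theorem 19).

**Theorem 8 (Multiple priors; Sunehag and Hutter, 2015, Theorem 21)** *Let $\Xi$ be a finite class in which each $\xi$ satisfies $\xi(\cdot)\ge c_\xi\,\mu(\cdot)$ for some $c_\xi>0$. Let $\pi^\circ$ be optimistic for the constant classes $\mathcal M_t=\Xi$. Assume that, almost surely, $\max_{\xi\in\Xi}V^*_\xi(h_t)\ge V^*_\mu(h_t)$ for all large $t$. Then $V^*_\mu(h_t)-V^{\pi^\circ}_\mu(h_t)\to0$ almost surely.*

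**Proof** Condition (2) holds with $z:=\min_\xi c_\xi$, so $\Delta_t\to0$ almost surely by Lemma 6. By assumption, $0\le V^*_\mu(h_t)-V_t\le\Delta_t$ for all large $t$. ■

## 4. Finite Classes of Deterministic Environments

For deterministic environments, every fractional contradiction is $0$ or $1$, and Lemma 4 alone suffices.

**Theorem 9 (Exact optimality, Error bound)** *Let $\mathcal M$ be a finite class of deterministic environments containing $\mu$. Let $\pi^\circ$ be optimistic for the classes $\mathcal M_t:=\{\nu\in\mathcal M:\nu(h_t)=1\}$, and let $K\le N-1$ be the number of times $t$ with $\nu_t\notin\mathcal M_{t+1}$. Then*

*i) $V^{\pi^\circ}_\mu(h_t)=V^*_\mu(h_t)$ for all large $t$;*

*ii) for $0<\varepsilon<H$, at most $K\lceil H\ln(H/\varepsilon)\rceil$ times $t$ satisfy $V^{\pi^\circ}_\mu(h_t)<V^*_\mu(h_t)-\varepsilon$.*

**Proof** Condition (2) holds with $z=1$. The truth is never excluded, so the error at time $t$ is at most $\Delta_t$. Exactly $K$ of the $Y_t$ are nonzero. If $Y_{t+1}=\dots=Y_{t+\ell}=0$, then Lemma 4 gives

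$$\Delta_t\le\gamma^\ell H\le H\exp(-\ell/H).$$

After the last contradiction this holds for every $\ell$, which proves i). For $\ell=\lceil H\ln(H/\varepsilon)\rceil$, it shows that an error above $\varepsilon$ can occur only in the $\ell$ steps before one of the $K$ contradictions. This proves ii). ■

These are Theorems 27 and 29 of Sunehag and Hutter (2015), with the rounding of the horizon made explicit. Rounding is necessary: if a single wrong guess forfeits all reward, then there is one error however close $\varepsilon$ is to $H$.

**Remark 10 (Liberal and conservative agents)** *Definition 1 describes the liberal agent of Sunehag and Hutter, for which they give a separate proof in their Appendix A. Their conservative agent keeps $(\pi_t,\nu_t)$ until it is contradicted, and for $\gamma>0$ it is a special case. Indeed, suppose $\nu_t\in\mathcal M_{t+1}$. For any $\pi$ and any $\nu\in\mathcal M_{t+1}$, playing $a_t$ and then following $\pi$ in $\nu$ has value*

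$$r_{t+1}+\gamma V^\pi_\nu(h_{t+1})\ \le\ U_t\ =\ r_{t+1}+\gamma V^{\pi_t}_{\nu_t}(h_{t+1}).$$

*So $(\pi_t,\nu_t)$ is still a maximizer at time $t+1$.*

## 5. Conclusions

We proved the asymptotic optimality of optimistic agents by counting contradictions. The Bellman equation charges each overestimate to future contradictions, and a finite class admits only a bounded amount of them. Once contradictions may be fractional, the same argument serves deterministic, dominant and general stochastic classes, and no merging theorem is needed.

## Appendix A. Near-Optimal Sample Complexity

Sunehag and Hutter (2015, Section 6) expected the agent in Algorithm 1 to have near-optimal sample complexity. They proved such a bound only for a different exclusion rule and for $\gamma=0$. Lemma 6 already shows that the expected number of errors above $\varepsilon$, made while $\mu$ remains in the class, is at most $8H^4N\varepsilon^{-2}\ln(1+1/z)$. Here we replace $H^4$ by $H^3$. Up to logarithmic factors, the result matches the lower bound of order $NH^3\varepsilon^{-2}\log(1/\delta)$ in Lattimore et al. (2013a).

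**Theorem 11 (Sample complexity of Algorithm 1)** *Let $\mu\in\mathcal M$, $\varepsilon>0$ and $\delta\in(0,1)$. Run Algorithm 1 with $z=\delta/(2N)$, and let*

$$C:=\frac{8NH^3}{\varepsilon^2}\Big(1+\ln\frac1z\Big).$$

*With probability at least $1-\delta$, at most $\lceil2C\rceil\lceil\log_2(2/\delta)\rceil$ times $t$ satisfy $V^*_\mu(h_t)-V^{\pi^\circ}_\mu(h_t)>\varepsilon$.*

As in Remark 7, we replace $\mathcal M_t$ by $\emptyset$ once $\mu$ is excluded, and we apply Definition 3 to these classes. If $\nu\in\mathcal M_t$, then both $\nu$ and $\mu$ have passed every test, so $z\le L^\nu_t\le1/z$. Let $u_t:=U_t/H$ and $v_t:=V_t/H$, and define

$$\Psi_t:=\sum_{\nu\in\mathcal M_t}\Big(2+\ln\frac{L^\nu_t}{z}\Big),\qquad G_t:=\max_{0\le s\le1/2}\big[v_t\ln(1-s)-\ln(1-su_t)\big].$$

Then

$$0\le\Psi_t\le2N\Big(1+\ln\frac1z\Big),\qquad\frac{\Delta_t^2}{4H^2}\le G_t\le\ln2. \tag{3}$$

For the lower bound on $G_t$, use $\ln(1-s)\ge-s-s^2$ on $[0,\frac12]$. The bracket is then at least $s(u_t-v_t)-s^2$, and we take $s=\Delta_t/(2H)$.

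The next lemma replaces Lemmas 4 and 5. Its inequality (4) is a variant of the Gibbs (Donsker-Varadhan) variational inequality that allows for exclusion.

**Lemma 12 (Sharper one-step bound)** *Let $D_t:=\Psi_t-\mathbb E_t\Psi_{t+1}$. Then $D_t\ge0$ and $G_t\le D_t+\gamma\,\mathbb E_tG_{t+1}$.*

**Proof** Fix $h_t$. If $\mathcal M_t=\emptyset$, then $D_t=G_t=0$. Otherwise take any $\nu\in\mathcal M_t$, and write $\mu(e)$ and $\nu(e)$ for the one-step probabilities given $h_t$ and $a_t$. Let $S$ be the set of $e$ with $\mu(e)>0$ and $\nu\in\mathcal M_{t+1}$, and let $p:=1-\sum_{e\in S}\mu(e)$. The contribution of $\nu$ to $D_t$ is

$$D^\nu=p\Big(2+\ln\frac{L^\nu_t}z\Big)+\sum_{e\in S}\mu(e)\ln\frac{\mu(e)}{\nu(e)}\ \ge\ 2p+\sum_{e\in S}\mu(e)\ln\frac{\mu(e)}{\nu(e)}.$$

Let $f$ be any function of $e$ with values in $[\frac12,1]$, and let $\bar f:=\sum_e\nu(e)f(e)$. From $\ln y\le y-1$ we get

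$$\sum_{e\in S}\mu(e)\ln\frac{\nu(e)f(e)}{\mu(e)\bar f}\le1-(1-p)=p.$$

Adding the inequality $-p\ln\bar f\le p$ and rearranging gives

$$\sum_{e\in S}\mu(e)\ln f(e)-\ln\bar f\le D^\nu. \tag{4}$$

The choice $f\equiv1$ shows that every $D^\nu$ is nonnegative. Hence $D_t\ge D^{\nu_t}\ge0$.

Now take $\nu=\nu_t$, $s\in[0,\frac12]$ and $f(e):=1-s[r+\gamma V^{\pi_t}_{\nu_t}(h_{t+1})]/H$. By (1), $\bar f=1-su_t$. For $e\in S$ we have $f(e)\ge(1-\gamma)(1-sr)+\gamma(1-su_{t+1})$. Concavity of the logarithm, used twice, and the definition of $G_{t+1}$ give

$$\begin{aligned}\ln f(e)&\ge(1-\gamma)\,r\ln(1-s)+\gamma\ln(1-su_{t+1})\\&\ge\big[(1-\gamma)r+\gamma v_{t+1}\big]\ln(1-s)-\gamma G_{t+1}.\end{aligned}$$

The last expression is nonpositive for every $e$, so its $\mu$-weighted sum over $S$ is at least its full expectation. By (1), that expectation is $v_t\ln(1-s)-\gamma\,\mathbb E_tG_{t+1}$. Insert this into (4) and maximize over $s$. ■

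**Proof (Theorem 11)** Since the $G_j$ are uniformly bounded, iterating Lemma 12 gives $G_j\le\sum_{k\ge0}\gamma^k\,\mathbb E_jD_{j+k}$. Summing over $j\ge t$ and telescoping gives $\mathbb E_t\sum_{j\ge t}G_j\le H\Psi_t$.

Call $j$ bad if $\Delta_j>\varepsilon$, a property determined by $h_j$. By (3), the expected number of bad times $j\ge t$, given any $h_t$, is at most $C$. Let $Z$ be the total number of bad times and let $n:=\lceil2C\rceil$. Conditioning on the history at the $(kn+1)$-th bad time and applying Markov's inequality gives

$$P\big(Z>(k+1)n\big)\le\tfrac12P(Z>kn)\qquad\forall k\ge0.$$

Hence $Z\le n\lceil\log_2(2/\delta)\rceil$ with probability at least $1-\delta/2$. By the proof of Theorem 2, $\mu$ is excluded with probability at most $z(N-1)\le\delta/2$. If it is never excluded, every error above $\varepsilon$ occurs at a bad time. ■
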